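# Sequential Win Statistics under Drift between Stages: Worst-Case Type I Error

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang and Wu (2024) proved that sequential Net Benefit and Win Ratio statistics have the canonical joint distribution when every stage of a trial samples from the same population. We determine how much of this survives when the distribution of patient records changes between stages. We study the large-sample size of one-sided tests with prespecified boundaries. The two arms have the same distribution within each stage, the allocation ratio is constant, and the estimated Net Benefit information fractions agree with the planned fractions $t_k$.

For transitive comparison rules and nominal level $\alpha\le0.2$, the exact worst case is the canonical distribution with fractions $t_k^3$. Its size is at most $1-(1-\alpha)^3$ for any number of looks and any boundary. This bound is sharp, since Pocock's design approaches it as the number of looks grows. The Brownian comparison behind this result holds for a rule if and only if the rule is transitive.

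For two standard intransitive endpoints with two components, one with a margin and one with independent censoring, we construct drifts under which the size of the O'Brien–Fleming design tends to one as the number of looks grows.

*Key words:* Sequential Design; Win Ratio; Net Benefit; Time Trend; Least Favorable Distribution; Hierarchical Composite Endpoint

## 1. Introduction

A hierarchical composite endpoint (HCE) compares two patients on a list of outcomes in order of clinical priority. The Net Benefit (NB) of Buyse (2010) and the Win Ratio (WR) of Pocock and others (2012) summarize these comparisons over all treatment–control pairs. Their fixed-sample theory rests on two-sample U-statistics (Bebu and Lachin, 2016).

Monitoring such statistics with standard boundaries relies on the canonical joint distribution (Jennison and Turnbull, 2000). Nowak and others (2022) established it for the Mann–Whitney parameter. Zhang and Wu (2024) established it for NB and WR, and Bergemann and Hanson (2026) derived the same covariance structure. These results assume that a record does not change once it has been analyzed, and that all records in an arm are identically distributed.

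The first assumption has received considerable attention. Slud and Wei (1982) showed that Gehan's statistic has correlated increments under staggered entry and continued follow-up. Schoenfeld and others (2022) and Mao and Kim (2026) handle continued follow-up for HCEs by estimating the covariance across looks. Mao and Kim still assume that clinical histories are independent of the date of entry.

The second assumption is also restrictive. Sites open, eligibility criteria are amended, and background care changes (see Tamm and Hilgers, 2014, on chronological bias). Moreover, Zhang and Wu end each patient's follow-up at the next interim analysis, so stages of unequal duration have different censoring distributions. Such drift affects win statistics in a particular way. Each patient is scored against everyone enrolled so far, so a change in the population changes the scores of earlier patients, even when their records are frozen. To our knowledge, the resulting worst-case Type I error has not been determined, even for the Wilcoxon statistic.

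In this study, we determine it for transitive rules and show that it can approach one for intransitive rules. Section 2 gives the setting and the joint limit under drift. Section 3 shows that transitivity is exactly the condition for a Brownian comparison. Section 4 derives the exact worst case and the sharp bound $1-(1-\alpha)^3$, for $\alpha\le0.2$ and information that accrues as planned. Section 5 treats intransitive HCEs. Section 6 gives a numerical illustration, and Section 7 concludes. All proofs are in the Appendix.

## 2. Derived Win Statistics under Drift

### 2.1 Basic Setting

A *rule* is a measurable function $h(x,y)=-h(y,x)\in\{-1,0,1\}$ of two patient records. We write $x\succ y$ when $h(x,y)=1$. The win and loss kernels are $\varphi_w=\mathbf 1\{h=1\}$ and $\varphi_l=\mathbf 1\{h=-1\}$.

At look $k=1,\dots,K$, we have records $\mathcal D_1,\dots,\mathcal D_{m_k}$ from the treatment arm and $\mathcal D'_1,\dots,\mathcal D'_{n_k}$ from the control arm. Let $U_{wk}$ and $U_{lk}$ be the averages of $\varphi_w$ and $\varphi_l$ over the $m_kn_k$ pairs. The standardized NB and WR statistics are

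$$
D_k=\frac{U_{wk}-U_{lk}}{\sqrt{\widetilde{\mathbf V}_k(h)}},\qquad
R_k=\frac{\log(U_{wk}/U_{lk})}{\sqrt{\widetilde{\mathbf V}_k(\varphi_w/U_{wk}-\varphi_l/U_{lk})}} .
$$

Here $\widetilde{\mathbf V}_k$ is the plug-in variance estimator of Zhang and Wu. For a kernel $f$,

$$
\widetilde{\mathbf V}_k(f)=\frac{(n_k-1)\tilde\xi^{10}+(m_k-1)\tilde\xi^{01}+\tilde\xi^{11}}{m_kn_k}.
$$

With $f_{ij}=f(\mathcal D_i,\mathcal D'_j)$, the terms $\tilde\xi^{10}$, $\tilde\xi^{01}$ and $\tilde\xi^{11}$ are the averages of $f_{ij}f_{ij'}$ ($j\ne j'$), $f_{ij}f_{i'j}$ ($i\neq i'$) and $f_{ij}^2$, each minus the squared average of $f_{ij}$.

**Condition C1** (Constant Allocation). *Let $N=m_K+n_K\to\infty$ with $K$ fixed. Then $m_K/N$ has a limit in $(0,1)$, and $m_k/m_K=n_k/n_K\to t_k$, where $0=t_0<t_1<\dots<t_K=1$.*

Let $w_s=t_s-t_{s-1}$. For a finite measure $\nu$, put $g_\nu(x)=\int h(x,y)\,\nu(dy)$. Given stage distributions $P_1,\dots,P_K$, define

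$$
\mu_k=\sum_{s\le k}w_sP_s,\qquad g_k=g_{\mu_k},\qquad V_k=\int g_k^2\,d\mu_k,\qquad \sigma_k^2=V_k/t_k^3 .
$$

**Condition C2** (Null Hypothesis with Drift). *The records are independent, those of stage $s$ have distribution $P_s$ in both arms, and $V_k>0$ for all $k$.*

The distributions $P_s$ are otherwise arbitrary. The allocation ratio is held constant because drift could otherwise bias the statistics.

A *design* consists of the fractions $t_k$ and finite boundaries $c_k>0$. It rejects if $D_k\ge c_k$ for some $k$, or if $R_k\ge c_k$ for some $k$ when WR is used. Let $W$ be a standard Brownian motion, and put

$$
\beta(v_1,\dots,v_K)=\Pr\{W(v_k)\ge c_k\sqrt{v_k}\text{ for some }k\},\qquad
\alpha_\lambda=\beta(t_1^\lambda,\dots,t_K^\lambda).
$$

The nominal level is $\alpha=\alpha_1$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

### 2.2 Joint Asymptotic Distribution

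For $j\le k$, define the entries of two symmetric matrices by

$$
\Sigma_{jk}=\sum_{s\le j}w_s\operatorname{Cov}_{P_s}(g_j,g_k),\qquad C_{jk}=\int g_jg_k\,d\mu_j .
$$

**Lemma 1** *(Joint Asymptotic Normality under Drift).* Under C1 and C2, both $(D_k)_{k\le K}$ and $(R_k)_{k\le K}$ converge in distribution to $Z=(T_k/\sqrt{V_k})_{k\le K}$, where $T\sim\mathcal N(0,\Sigma)$. For both tests, the rejection probability converges to

$$
\operatorname{size}:=\Pr(Z_k\ge c_k\text{ for some }k).
$$

The estimated NB information fraction $\widetilde{\mathbf V}_K(h)/\widetilde{\mathbf V}_k(h)$ converges in probability to $t_k\sigma_K^2/\sigma_k^2$. $\square$

Any sequential test can fail if its information fractions are misspecified. To isolate the effect of pairwise comparison, most of our results assume that the estimated fractions converge to the planned ones.

**Condition C3** (Information as Planned). *$\sigma_1=\dots=\sigma_K=:\sigma$.*

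**Remark 1.** C3 holds for every drift when the rule is a total order and ties have probability zero. Indeed, $\sigma_k^2$ is the mean of $h(x,y)h(x,y')$ over three independent draws from $\mu_k/t_k$. Averaging over their orderings gives $\sigma_k^2=1/3$. $\square$

The variance estimator pools the stages, so $Z_k$ may have variance below one. The next lemma removes this complication. Let $Z^*$ be the centered Gaussian vector with unit variances and correlations $C_{jk}/\sqrt{V_jV_k}$.

**Lemma 2** *(Reduction to the Pooled Covariance).* If $\Pr(Z_k^*\ge c_k\text{ for some }k)<1/2$, then the size is at most this probability. $\square$

## 3. Sequential Design with Transitive Comparisons

A rule is *transitive* if $x\succ y$ and $y\succ z$ imply $x\succ z$. Ties need not be transitive. The following rules are transitive:

- any single outcome, including one with a margin or with right censoring;
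- any HCE whose components, except possibly the last, are uncensored and have no margin;
- death followed by hospitalization, when all patients have the same censoring time.

**Theorem 1** *(Brownian Comparison and Transitivity).* Assume C1 and C2.

1. If the rule is transitive, then $V_1\le\dots\le V_K$, and
$$
\operatorname{size}\le\beta(V_1,\dots,V_K)
$$
whenever the right side is below $1/2$.
2. If the rule is not transitive, then there are a two-look design and distributions $P_1,P_2$ with $V_1<V_2$ and $\beta(V_1,V_2)<1/2$ for which $\operatorname{size}>\beta(V_1,V_2)$. $\square$

**Remark 2.** Up to a common factor, $V_k$ is the limit of the estimated variance of the *number* of wins minus losses. Without drift, new patients reinforce the scores of earlier patients, and the correlation is $(t_j/t_k)^{1/2}$ although $V_k$ grows like $t_k^3$. Drift can remove this reinforcement. Transitivity prevents it from becoming negative. $\square$

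## 4. Worst-Case Type I Error for Transitive Comparisons

Under C3, Theorem 1 replaces $t_k$ by $t_k^3$. The next lemma bounds the cost of such a replacement in any one-sided group sequential design.

**Lemma 3** *(Stretching the Information Scale).* For every design and every $\lambda\ge1$,

$$
1-\alpha_\lambda\ge(1-\alpha)^\lambda. \qquad\square
$$

**Theorem 2** *(Exact Worst Case).* Assume C1 and $\alpha\le0.2$.

1. *(Upper Bound)* For every transitive rule and every drift satisfying C2 and C3,
$$
\operatorname{size}\le\alpha_3\le1-(1-\alpha)^3 .
$$
2. *(Attainment in Every Design)* For a single continuous outcome without a margin, some drift satisfying C2 and C3 gives $\operatorname{Cov}(Z_j,Z_k)=(t_j/t_k)^{3/2}$ for $j\le k$, and hence size $\alpha_3$. The value $\alpha_3$ is also approached, under C2 and C3, by a single exponential event time with the same distribution in all stages, when only its independent censoring distribution changes.
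3. *(Sharpness over Designs)* For the design of Pocock (1977), with $t_k=k/K$, a constant boundary and nominal level $\alpha$,
$$
\alpha_3\to1-(1-\alpha)^3\quad\text{as }K\to\infty. \qquad\square
$$

**Remark 3.** In this setting, computing the boundaries with fractions $t_k^3$ is both necessary and sufficient for validity under all drifts. Without this correction, the supremum of the size over designs equals the probability of at least one false rejection in three independent trials. In particular, the best universal inflation factor is 3. $\square$

**Remark 4.** The proof of Lemma 3 uses the forward and backward entropy calculation from the theory of Schrödinger bridges. For two time points with prescribed marginals, a related monotonicity can be read from the fluid-dynamic formula for the entropic cost; see Conforti and Tamanini (2021, equation (1.4)) and their references. Here the calculation is applied to a boundary with any number of looks. $\square$

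## 5. Hierarchical Endpoints without Transitivity

It is well known that a hierarchy can be made intransitive by a margin on its first component (Tversky, 1969) or by censoring (Verbeeck and others, 2019). We show that either feature alone can destroy the bound of Theorem 2.

By the *O'Brien–Fleming design* we mean $t_k=k/K$ and $c_k=b/\sqrt{t_k}$, with $b$ chosen to give a fixed nominal level $\alpha\in(0,1/2)$ (O'Brien and Fleming, 1979).

**Theorem 3** *(Failure for Two-Component Endpoints).* Assume C1.

1. *(Margin)* Consider two uncensored continuous outcomes, with margin 1 on the first and no margin on the second. For every design and every $K\times K$ correlation matrix $\Gamma$, some drift satisfying C2 and C3 gives
$$
\operatorname{Cov}(Z_j,Z_k)=\Gamma_{jk}\sqrt{t_j/t_k},\qquad j\le k.
$$
Ties have probability zero, and $P_1,\dots,P_K$ can be taken arbitrarily close in total variation. In particular, the looks can be asymptotically independent.
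2. *(Censoring)* Consider death followed by hospitalization, with a common censoring time that is independent of both event times within each stage. For every two-look design, some drift satisfying C2 and C3 makes $Z_1$ standard normal and $Z_2=-Z_1$.
3. *(Size Tending to One)* In each of these two settings, there are drifts satisfying C2 and C3, one for each $K$, under which the size of the O'Brien–Fleming design tends to 1 as $K\to\infty$. $\square$

In part 1, the estimated WR information fractions also converge to $t_k$, because there are no ties. We do not claim this for the censored examples.

These examples have many intransitive triples relative to $\sigma^2$, and $\sigma$ is small. The next result shows that a very large inflation factor requires both features. Let $\iota$ be the maximum, over $j<s$, of the probability that $\succ$ fails to be transitive on three independent records, two from $\mu_j/t_j$ and one from $P_s$.

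**Proposition 1** *(Bounds for Arbitrary Rules).* Assume C1–C3.

1. If $\iota\le t_1\sigma^2/2$ and $\alpha\le0.1$, then $\operatorname{size}\le1-(1-\alpha)^{3+4\iota/(t_1\sigma^2)}$.
2. For every design, $\operatorname{size}\le100\,\alpha/\sigma$. $\square$

The constants 4 and 100 have not been optimized.

## 6. Numerical Illustration

Zhang and Wu use three equal stages and the spending function $0.05\,t^2$, with boundaries $(2.54,2.07,1.74)$. The canonical correlations for the pairs of looks $(1,2)$, $(2,3)$ and $(1,3)$ are $0.71$, $0.82$ and $0.58$.

Under the least favorable transitive drift they become $0.35$, $0.54$ and $0.19$, and the size is about 5.9%. The independent looks of Theorem 3 give $1-\prod_k\Phi(c_k)\approx6.5\%$, close to the Bonferroni bound of 6.6%. The inflation is therefore modest for this design. The limits in Theorems 2(3) and 3(3) concern frequent monitoring.

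## 7. Concluding Remarks

Freezing records at interim analyses does not by itself secure the canonical distribution. For transitive rules with information as planned, the assumption of identically distributed stages can be dropped at an exact price, which is to cube the information fractions. For general HCEs the size can approach one, even with two components and information as planned. Comparing patients only within their own stage, in the spirit of Finkelstein and Schoenfeld (1999), avoids the dependence studied here, because the stagewise statistics are independent.

Our results have limitations. They concern one-sided efficacy boundaries and equality of the arms within each stage. The sample size tends to infinity before the number of looks does. The extremal drifts mark the limits of the theory and are not meant to describe a typical trial. For intransitive rules with a given value of $\sigma$, we have upper bounds but not the exact worst case.

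# Appendix

Throughout, $X(s)=e^{-s}W(e^{2s})$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|}$, and $s_k=\frac12\log t_k$. Thus

$$
1-\alpha_\lambda=\Pr\{X(\lambda s_k)<c_k\text{ for all }k\}.
$$

We use three published results.

**Slepian (1962).** Suppose two centered Gaussian vectors have unit variances, and the correlations of the first are entrywise at least those of the second. Then the probability that some coordinate $k$ reaches $c_k$ is no larger for the first vector than for the second.

**Ehrhard (1983).** For a nondegenerate Gaussian measure $\gamma$, nonempty open convex sets $A,B$, and $0<\theta<1$,

$$
\Phi^{-1}\{\gamma(\theta A+(1-\theta)B)\}\ge\theta\,\Phi^{-1}\{\gamma(A)\}+(1-\theta)\,\Phi^{-1}\{\gamma(B)\}.
$$

**Darling and Erdős (1956);** see also Leadbetter and others (1983, Theorem 12.3.5). Let $a_L=(2\log L)^{1/2}$ and $b_L=a_L+(\log\log L-\log\pi)/(2a_L)$. For every real $x$, as $L\to\infty$,

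$$
\Pr\Big\{\sup_{[0,L]}X<b_L+x/a_L\Big\}\to\exp(-e^{-x}).
$$

## A. Proof of Lemma 1

Let $\mu_{k,N}$ and $g_{k,N}$ be defined with the fractions $m_k/m_K=n_k/n_K$ in place of $t_k$. Then $g_{k,N}\to g_k$ uniformly. Put

$$
S_k=\frac1{m_Kn_K}\sum_{i\le m_k}\sum_{j\le n_k}h(\mathcal D_i,\mathcal D_j').
$$

By antisymmetry, $\mathbf ES_k=\iint h\,d\mu_{k,N}\,d\mu_{k,N}=0$. The Hoeffding decomposition gives

$$
S_k=\frac1{m_K}\sum_{i\le m_k}\{g_{k,N}(\mathcal D_i)-\mathbf Eg_{k,N}(\mathcal D_i)\}
-\frac1{n_K}\sum_{j\le n_k}\{g_{k,N}(\mathcal D'_j)-\mathbf Eg_{k,N}(\mathcal D'_j)\}+e_k .
$$

The remainder terms of distinct pairs are orthogonal and have second moments at most one. Hence $\mathbf Ee_k^2\le1/(m_Kn_K)$.

Let $N_*=m_Kn_K/N$, so that $N_*(1/m_K+1/n_K)=1$. The central limit theorem, applied to each stage of each arm, gives $\sqrt{N_*}\,(S_k)_k\to T$ in distribution. Therefore $\sqrt{N_*}(U_{wk}-U_{lk})\to T_k/t_k^2$ jointly in $k$.

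The statistics $U_{wk}$, $U_{lk}$ and the averages of products of win and loss kernels are averages of bounded functions of at most three records. Their variances are $O(1/N)$, and their means converge to the values for independent sampling from $\mu_k/t_k$. It follows that, in probability,

$$
N_*\widetilde{\mathbf V}_k(h)\to\sigma_k^2/t_k=V_k/t_k^4 .
$$

This proves the claims about $D_k$ and the information fractions.

Both $U_{wk}$ and $U_{lk}$ converge to $\tau_k=t_k^{-2}\iint\varphi_w\,d\mu_k\,d\mu_k$, which is positive because $V_k>0$. Thus $\log(U_{wk}/U_{lk})=(U_{wk}-U_{lk})\{1+o_p(1)\}/\tau_k$. Its estimated variance, multiplied by $N_*$, tends to $V_k/(t_k^4\tau_k^2)$. Hence $R_k-D_k\to0$ in probability.

Finally, $\Pr(Z_k=c_k)=0$ even if $Z_k$ is degenerate, because $c_k>0$. So the rejection probabilities converge. $\square$

## B. Proof of Lemma 2

Let $d_s$ be the vector with entries $d_{sk}=\mathbf 1\{s\le k\}\int g_k\,dP_s$. Then

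$$
C-\Sigma=\sum_sw_sd_sd_s^\top \tag{B.1}
$$

is positive semidefinite. We may therefore write $Z^*=Z+Y$, where $Y$ is centered Gaussian and independent of $Z$. Let $A=\{z:z_k<c_k\text{ for all }k\}$.

First suppose that $Z$ is nondegenerate. By Ehrhard's inequality, $f(y)=\Phi^{-1}\{\Pr(Z\in A-y)\}$ is finite and concave. Hence $f(y)\le f(0)+\ell^\top y$ for some vector $\ell$, and

$$
\frac12<\Pr(Z^*\in A)\le\mathbf E\,\Phi\{f(0)+\ell^\top Y\}
=\Phi\bigg(\frac{f(0)}{\sqrt{1+\operatorname{Var}(\ell^\top Y)}}\bigg).
$$

This forces $f(0)>0$. The right side is then at most $\Phi\{f(0)\}=\Pr(Z\in A)$, as required.

In general, add independent $\mathcal N(0,\varepsilon I)$ noise to $Z$ and let $\varepsilon\to0$. Neither $Z$ nor $Z^*$ gives mass to the boundary of $A$. $\square$

## C. Proof of Theorem 1

### C.1 Proof of (1)

For finite measures $\mu$ and $\nu$, antisymmetry gives

$$
\int g_\mu g_\nu\,d\mu=\iiint\mathbf 1\{x\succ x'\}\{h(x,y)-h(x',y)\}\,\mu(dx)\,\mu(dx')\,\nu(dy). \tag{C.1}
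$$

The integrand can be negative in only two ways. Either $x\succ x'\succ y$ and $x\not\succ y$, or $y\succ x\succ x'$ and $y\not\succ x'$. Both violate transitivity. Hence, for $j<k$,

$$
C_{jk}=V_j+\sum_{j<s\le k}w_s\int g_jg_{P_s}\,d\mu_j\ \ge\ V_j. \tag{C.2}
$$

By Cauchy–Schwarz, $C_{jk}\le\sqrt{V_jV_k}$, so $V_j\le V_k$. By (C.2), the correlations of $Z^*$ are at least $\sqrt{V_j/V_k}$, which are those of $W(V_k)/\sqrt{V_k}$. Slepian's inequality and Lemma 2 complete the proof. $\square$

### C.2 Proof of (2)

Choose records with $x\succ y\succ z$ and $x\not\succ z$, and write $[x]$ for the point mass at $x$. Take $t_1=1-w$, $c_1=c_2=c>0$, and

$$
P_1=\tfrac12[x]+\tfrac12[y],\qquad P_2=\theta[x]+(1-\theta)[z].
$$

Put $g=g_{P_1}$. Then $g_1=(1-w)g$ and $g_2=g_1+wg_{P_2}$. As $w\to0$, we have $V_1=\frac14+O(w)$, $\operatorname{Var}Z_1=1$ and $\operatorname{Var}Z_2=1+O(w)$. Moreover,

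$$
\operatorname{Var}(Z_2-Z_1)=\kappa w+O(w^2),\qquad \kappa=4\operatorname{Var}_{P_2}(g),
$$

$$
\frac{V_2-V_1}{V_1}=\kappa'w+O(w^2),\qquad \kappa'=8\int g\,g_{P_2}\,dP_1+4\int g^2\,dP_2 .
$$

Here $g(x)=\frac12$ and $g(y)=-\frac12$. There are two cases.

- If $x$ and $z$ tie, then $g(z)=-\frac12$ and $\int g\,g_{P_2}\,dP_1=(2\theta-1)/4$. Taking $\theta=\frac13$ gives $\kappa=\frac89$ and $\kappa'=\frac13$.
- If $z\succ x$, then $g(z)=0$ and $\int g\,g_{P_2}\,dP_1=(3\theta-2)/4$. Taking $\theta=\frac35$ gives $\kappa=\frac6{25}$ and $\kappa'=\frac15$.

In both cases $\kappa>\kappa'>0$. Regression on $Z_1$ gives $Z_2=\{1+O(w)\}Z_1+\{\kappa w+O(w^2)\}^{1/2}\zeta$, where $\zeta$ is standard normal and independent of $Z_1$. Conditioning on $\zeta$ yields

$$
\operatorname{size}=1-\Phi(c)+\phi(c)\sqrt{\kappa w/(2\pi)}+o(\sqrt w).
$$

The same expansion holds for $\beta(V_1,V_2)$ with $\kappa'$ in place of $\kappa$. All the claims follow for small $w$. $\square$

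## D. Proof of Lemma 3

Let $f_1,\dots,f_K$ be smooth functions with values in $[\varepsilon,1]$, for some $\varepsilon>0$, and with compactly supported derivatives. Put

$$
F(\lambda)=\mathbf E\prod_kf_k\{X(\lambda s_k)\}.
$$

We show that $\lambda^{-1}\log F(\lambda)$ is nondecreasing. The lemma then follows by dominated convergence, on letting $f_k\to\mathbf 1_{(-\infty,c_k)}$.

Let $\gamma$ be the standard normal distribution, and let $\mathcal Lu=u''-xu'$ be the generator of $X$. Then $\int v\,\mathcal Lu\,d\gamma=-\int u'v'\,d\gamma$. Fix $\lambda$ and put $r_k=\lambda s_k$. For $r\notin\{r_1,\dots,r_K\}$, define

$$
u_r(x)=\mathbf E\Big[\prod_{r_k<r}f_k\{X(r_k)\}\,\Big|\,X(r)=x\Big],\qquad
v_r(x)=\mathbf E\Big[\prod_{r_k>r}f_k\{X(r_k)\}\,\Big|\,X(r)=x\Big].
$$

By Mehler's formula, these functions lie in $[\varepsilon^K,1]$ and have bounded $x$-derivatives of every order. This justifies the differentiations and integrations by parts below.

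The Markov property gives $\int u_rv_r\,d\gamma=F$. By reversibility, $\partial_ru_r=\mathcal Lu_r$ and $\partial_rv_r=-\mathcal Lv_r$ between consecutive $r_k$. At $r_k$, we have $u_{r_k+}=f_ku_{r_k-}$ and $v_{r_k-}=f_kv_{r_k+}$.

*Step 1: the derivative of $F$.* Let $H_d$ be the semigroup of $X$, and let $d_k=r_{k+1}-r_k$. Then

$$
F=\int(H_{d_k}u_{r_k+})\,v_{r_{k+1}-}\,d\gamma,
$$

and neither $u_{r_k+}$ nor $v_{r_{k+1}-}$ depends on $d_k$. Since the semigroup is symmetric, $\partial F/\partial d_k=-\int u_r'v_r'\,d\gamma$ for every $r\in(r_k,r_{k+1})$. Each $d_k$ is proportional to $\lambda$, so

$$
-\lambda F'(\lambda)=\int_{r_1}^{r_K}\!\!\int u_r'v_r'\,d\gamma\,dr. \tag{D.1}
$$

*Step 2: entropy bounds.* Put $E(r)=\int u_rv_r\log u_r\,d\gamma$. Between consecutive $r_k$,

$$
E'(r)=\int v_r\{(1+\log u_r)\mathcal Lu_r-\mathcal L(u_r\log u_r)\}\,d\gamma
=-\int v_r\frac{(u_r')^2}{u_r}\,d\gamma .
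$$

At $r_k$, the product $u_rv_r$ is unchanged, while $\log u_r$ changes by $\log f_k\le0$. So all jumps of $E$ are nonpositive.

Since $u_{r_1-}=1$, we have $E(r_1-)=0$. Since $v_{r_K+}=1$, Jensen's inequality gives $E(r_K+)\ge F\log F$. This proves the first inequality below, and time reversal proves the second:

$$
\int_{r_1}^{r_K}\!\!\int v_r\frac{(u_r')^2}{u_r}\,d\gamma\,dr\le-F\log F,\qquad
\int_{r_1}^{r_K}\!\!\int u_r\frac{(v_r')^2}{v_r}\,d\gamma\,dr\le-F\log F. \tag{D.2}
$$

*Step 3: conclusion.* By (D.1), (D.2) and Cauchy–Schwarz, $-\lambda F'\le-F\log F$. This is equivalent to $(\lambda^{-1}\log F)'\ge0$. $\square$

## E. Proof of Theorem 2

### E.1 Proof of (1)

Under C3, $V_k=\sigma^2t_k^3$, so $\beta(V_1,\dots,V_K)=\alpha_3$ by Brownian scaling. By Lemma 3, $\alpha_3\le1-(1-\alpha)^3\le0.488$. Hence Theorem 1(1) applies. $\square$

### E.2 Proof of (2)

*Continuous outcome.* Let $h(x,y)=\operatorname{sign}(x-y)$, and let $P_s$ be uniform on $[-s,-s+1]\cup[s-1,s]$. By Remark 1, $V_k=t_k^3/3$.

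Each $g_k$ is odd and each $P_s$ is symmetric, so $\Sigma=C$ by (B.1). For $s>j$, the function $g_{P_s}$ vanishes on $[-j,j]$, which supports $\mu_j$. Hence $\Sigma_{jk}=V_j=t_j^3/3$ for $j\le k$, as required.

*Drift in censoring alone.* Let the event time be standard exponential, with record $(Y,\delta)$. One record beats another if the other has an observed event at an earlier time.

For small $\varepsilon\le\frac12$, put $M_s=\varepsilon^{K+1-s}\le w_s$ and $A_k=\sum_{s\le k}M_s$, with $A_0=0$. Define

$$
\ell_k=\sigma^2\,\frac{t_k^3-t_{k-1}^3}{A_k^3-A_{k-1}^3}.
$$

The denominator lies between $M_k^3$ and $8M_k^3$. So $\ell_1>\dots>\ell_K$ for small $\varepsilon$. Choose $\sigma>0$ small enough that $\ell_1<\frac13$, and define $u_1>\dots>u_K$ by $\int_0^{u_k}e^{-3u}\,du=\ell_k$. In stage $s$, censor independently at $u_s$ with probability $M_s/w_s$, and at $0$ otherwise.

For $u>0$, the mass at risk under $\mu_k$ is

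$$
y_k(u)=e^{-u}\sum_{s\le k}M_s\mathbf 1\{u\le u_s\}.
$$

Almost surely, $g_k(Y,\delta)=\int_0^Yy_k(u)\,du-\delta\,y_k(Y)$. This is the integral of $-y_k$ against the counting process martingale. It has mean zero in every stage, and the martingale isometry gives, as in Slud and Wei (1982),

$$
\Sigma_{jk}=C_{jk}=\int_0^\infty y_j^2y_k\,du,\qquad j\le k.
$$

On $(0,u_s]$ we have $y_j(u)=A_je^{-u}$ for all $j\le s$. Consequently $V_k-V_{k-1}=(A_k^3-A_{k-1}^3)\ell_k$, and so $V_k=\sigma^2t_k^3$. Since $A_j/M_s\le2\varepsilon$ for $s>j$,

$$
0\le\Sigma_{jk}-V_j=\sum_{j<s\le k}A_j^2M_s\ell_s\le4\varepsilon^2\sigma^2 .
$$

As $\varepsilon\to0$, the correlations tend to $(t_j/t_k)^{3/2}$ and the size tends to $\alpha_3$. $\square$

### E.3 Proof of (3)

Put $L=\frac12\log K$ and $G_\lambda=\max_{k\le K}X(\frac\lambda2\log k)$ for $\lambda\in\{1,3\}$. If $c$ is the constant boundary, stationarity gives $1-\alpha_\lambda=\Pr(G_\lambda<c)$.

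We compare $G_\lambda$ with the supremum of $X$ over $[0,\lambda L]$. The supremum over the initial interval $[0,\frac\lambda2\log\lceil L\rceil]$ is $O_p(\sqrt{\log\log L})$, which is $o_p(b_L)$. Beyond this interval, the grid has mesh $O(1/L)$.

The oscillation of $X$ on an interval of length $O(1/L)$ has sub-Gaussian tails on the scale $L^{-1/2}$. A union bound over $O(L^2)$ such intervals shows that the discretization error is $O_p(\sqrt{(\log L)/L})=o_p(1/a_L)$.

Also, $a_{\lambda L}/a_L\to1$ and $a_L(b_{\lambda L}-b_L)\to\log\lambda$. The Darling–Erdős theorem therefore gives

$$
\Pr(G_\lambda<b_L+x/a_L)\to\exp(-\lambda e^{-x}).
$$

The convergence is uniform in $x$, because the limit is a continuous distribution function. Hence $\Pr(G_3<c)-\Pr(G_1<c)^3\to0$. Since $\Pr(G_1<c)=1-\alpha$, the claim follows. $\square$

## F. Proof of Theorem 3

### F.1 Proof of (1)

Use records $(x,-x)$ with $x\in[0,2)$. Then $x\succ y$ if $x-y>1$ or $0<y-x\le1$. Up to a null set, this says that $(y-x)\bmod2\in(0,1)$, which is the circular tournament. For a density $p$, extended with period 2,

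$$
g_p(x)=\int_x^{x+1}p-\int_{x-1}^xp .
$$

If $f$ is smooth and $f(x+1)=-f(x)$, then $p=\frac12+\varepsilon f'$ gives $g_p=-4\varepsilon f$.

Choose smooth functions $\psi_1,\dots,\psi_K$ with disjoint supports, such that $\psi_l(x+1)=-\psi_l(x)$ and $\frac12\int_0^2\psi_l^2=1$. Choose unit vectors $e_k\in\mathbb R^K$ with $e_j^\top e_k=\Gamma_{jk}$. Put $f_k=\sum_le_{kl}\psi_l$ and $f_0=0$. Let $P_s$ have density

$$
\frac12+\frac{\varepsilon}{w_s}\,(t_sf_s'-t_{s-1}f_{s-1}').
$$

For small $\varepsilon>0$, these are probability densities, and they tend uniformly to $\frac12$ as $\varepsilon\to0$. The measure $\mu_k$ has density $t_k(\frac12+\varepsilon f_k')$, so $g_k=-4\varepsilon t_kf_k$.

The functions $\psi_l$, $\psi_l\psi_l'$ and $\psi_l^2\psi_l'$ integrate to zero over a period. Since the supports are disjoint, so do $f_k$, $f_kf_s'$ and $f_jf_kf_s'$. Thus $\int g_k\,dP_s=0$ for all $k$ and $s$, and

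$$
\Sigma_{jk}=C_{jk}=16\varepsilon^2t_j^2t_k\Gamma_{jk},\qquad j\le k.
$$

In particular, $V_k=16\varepsilon^2t_k^3$. This proves C2, C3 and the covariance formula. $\square$

### F.2 Proof of (2)

We give the construction for any $K$, for use in part (3). Consider four records.

| Record | Hospitalization | End of observation |
|---|---|---|
| $x$ | at time 1 | death at time 6 |
| $y$ | at time 3 | death at time 5 |
| $z$ | at time 2 | censored at time 4 |
| $o$ | none observed | censored at time 1/2 |

Then $x\succ y$ on death, while $y\succ z$ and $z\succ x$ on hospitalization. The record $o$ ties with every record.

Fix an integer $k_0\ge1$, and define nondecreasing sequences $p_k$ and $q_k$ as follows.

- For $0\le k\le k_0$, set $p_k=t_k$ and $q_k=0$.
- If $k-k_0$ is positive and odd, set $p_k=p_{k-1}$ and $q_k=p_k+\sqrt{t_k^3/p_k}$.
- If $k-k_0$ is positive and even, set $q_k=q_{k-1}$, and let $p_k$ be the root of $p(p-q_k)^2=t_k^3$ in $(q_k,\infty)$.

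Exactly one of the two sequences increases at each stage, and $p_k(p_k-q_k)^2=t_k^3$ for all $k$.

Take $\varepsilon>0$ small. In a stage where $p$ increases, let the hospitalization and death times be $(1,6)$ or $(3,5)$ with equal probability. Independently, censor at time 7 with probability $2\varepsilon(p_k-p_{k-1})/w_k$, and at time $1/2$ otherwise.

In a stage where $q$ increases, let the event times be $(2,7)$. Censor at time 4 with probability $\varepsilon(q_k-q_{k-1})/w_k$, and at time $1/2$ otherwise. Censoring is independent of the event times in every stage.

The measure $\mu_k$ puts mass $\varepsilon p_k$ on each of $x$ and $y$, mass $\varepsilon q_k$ on $z$, and the rest on $o$. Therefore

$$
g_k(x)=-g_k(y)=\varepsilon(p_k-q_k),\qquad g_k(z)=g_k(o)=0 .
$$

Every stage gives equal mass to $x$ and $y$, so $\int g_k\,dP_s=0$. Hence, for $j\le k$,

$$
\Sigma_{jk}=C_{jk}=2\varepsilon^3p_j(p_j-q_j)(p_k-q_k),\qquad V_k=2\varepsilon^3t_k^3 .
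$$

So C2 and C3 hold, and

$$
(Z_k)_k\overset{d}{=}\big(\operatorname{sign}(p_k-q_k)\,W(p_k)/\sqrt{p_k}\,\big)_k. \tag{F.1}
$$

Taking $K=2$ and $k_0=1$ gives $Z_2=-Z_1$. $\square$

### F.3 Proof of (3)

By the reflection principle, $\alpha\le2\{1-\Phi(b)\}$. Hence, for $k\ge K/2$,

$$
c_k\le\bar c:=\sqrt2\,\Phi^{-1}(1-\alpha/2).
$$

For the endpoint with a margin, take $\Gamma=I$. The size is then at least $1-\Phi(\bar c)^{K/2}$, which tends to 1.

For the censored endpoint, take $k_0=\lceil K/2\rceil$ and consider the looks $k=k_0,k_0+2,k_0+4,\dots$. At these looks the sign in (F.1) is positive. We have $p_{k_0}\in[\frac12,1]$, and at each later one of these looks,

$$
p_k-p_{k-2}=\sqrt{t_{k-1}^3/p_{k-2}}+\sqrt{t_k^3/p_k}\ \in\ \big[(8p_{k-2})^{-1/2},\,3\big].
$$

Thus the values $p_k$ have gaps of at most 3, and their maximum tends to infinity with $K$.

Fix an integer $J$ and a number $M\ge3$. For large $K$, each interval $[M^i,M^i+3]$, $i=1,\dots,J$, contains one of these values. The corresponding $J$ coordinates of $Z$ are standard normal, with correlations in $[0,\sqrt{2/M}]$. Letting $K\to\infty$ and then $M\to\infty$ gives

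$$
\liminf_{K\to\infty}\operatorname{size}\ge1-\Phi(\bar c)^J .
$$

Since $J$ is arbitrary, the size tends to 1. $\square$

## G. Proof of Proposition 1

The identity (C.1) and the equality in (C.2) hold for every rule. Suppose that $\int g_jg_{P_s}\,d\mu_j\ge-\theta\sigma^2t_j^2$ for all $j<s$. With $r=t_j/t_k$ for $j<k$, Condition C3 then gives

$$
\operatorname{Cov}(Z_j^*,Z_k^*)\ge r^{3/2}-\theta\,r^{1/2}(1-r). \tag{G.1}
$$

### G.1 Proof of (1)

The integrand in (C.1) is at least $-2$, and it is negative only on intransitive triples. By symmetry between $x$ and $x'$, the intransitive triples with $x\succ x'$ have probability at most $\iota/2$. So (G.1) holds with $\theta=\iota/\sigma^2$.

Put $z=\theta(1-r)/r$. Since $r\ge t_1$, we have $z\le(\theta/t_1)(1-r)\le\frac12$. Hence

$$
\log(1-z)\ge-2z\ge(2\theta/t_1)\log r .
$$

The right side of (G.1) equals $r^{3/2}(1-z)$. It is therefore at least $r^{\lambda/2}$, where $\lambda=3+4\theta/t_1\le5$.

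By Slepian's inequality and Lemma 3, the crossing probability of $Z^*$ is at most $1-(1-\alpha)^\lambda\le1-0.9^5<\frac12$. Lemma 2 completes the proof. $\square$

### G.2 Proof of (2)

We may assume that $\alpha/\sigma\le1/100$. Since $|g_{P_s}|\le1$ and $\int|g_j|\,d\mu_j\le\sqrt{t_jV_j}=\sigma t_j^2$, inequality (G.1) holds with $\theta=1/\sigma$.

Put $d=s_k-s_j$, so that $r=e^{-2d}$, and let $\lambda=10/\sigma$. Because $\sigma\le1$, whenever $\lambda d\le\frac32$ we have

$$
\operatorname{Cov}(Z_j^*,Z_k^*)\ge1-3d-2d/\sigma\ge1-\lambda d/2\ge e^{-\lambda d}.
$$

Partition the real line into consecutive intervals of length $\frac32$. Let $E_i$ be the event that $X(\lambda s_k)\ge c_k$ for some $k$ with $\lambda s_k$ in interval $i$. Put $\pi_i=\Pr(E_i)$ and $S=\sum_i\pi_i$. Slepian's inequality within each interval, followed by a union bound, shows that the crossing probability of $Z^*$ is at most $S$.

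The semigroup $H_d$ contracts centered functions in $L^2(\gamma)$ by the factor $e^{-d}$. By the Markov property, for $i\ne i'$,

$$
|\operatorname{Cov}(\mathbf 1_{E_i},\mathbf 1_{E_{i'}})|\le e^{-3(|i-i'|-1)/2}\sqrt{\pi_i\pi_{i'}} .
$$

Hence $\operatorname{Var}(\sum_i\mathbf 1_{E_i})\le\{1+2/(1-e^{-3/2})\}S\le4S$. The second moment inequality and Lemma 3 give

$$
\frac{S}{S+4}\le\Pr\Big(\bigcup_iE_i\Big)=\alpha_\lambda\le\lambda\alpha\le0.1 .
$$

Thus $S\le4\lambda\alpha/0.9\le45\alpha/\sigma<\frac12$, and Lemma 2 gives the result. $\square$
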